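# On the Noise Needed to Hide a Coalition from Focused Detectors of I.I.D. Finite Alphabet Fingerprints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive fingerprints of length $N$ whose entries are i.i.d. from a known law on a finite alphabet. Etesami and Kiyavash broke several such systems with $O(\log N)$ colluders. We show that three colluders defeat every focused detector, that is, every detector that tests users one at a time. Their forgery is exactly independent of each of their fingerprints, and its noise level depends only on the law. Two colluders cannot do this for any symmetric law.

We then determine how much noise is needed. For $K\ge4$ colluders and the best law on $l$ equally spaced levels, the root mean square noise, in quantization steps, is
$$\exp\Theta\big(\min\{l/\log K,\ l^2/K\}\big),$$
provided the minimum exceeds an absolute constant. The lower bound comes from an explicit law and detector that withstand arbitrary attacks when the host is i.i.d. and sufficiently spread out. Consequently, for large $K$ and noise energy equal to the fingerprint energy, focused detection needs $\Theta(\sqrt{K\log K})$ equally spaced levels.

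## I. Introduction

A digital fingerprinting system adds a different weak signal to each distributed copy of a host. When a forgery appears, a detector compares it with these signals in order to name one of its authors. A *focused* detector runs a separate test for each user. Joint detectors, which examine groups of users, can be more powerful [8], but they face a much larger search.

Gaussian fingerprints of length $N$ for $M$ users resist $\Omega(\sqrt{N/\log M})$ colluders [2], and [3] gives a corresponding general attack. Among order-statistic attacks on Gaussian fingerprints with a correlation detector, averaging is the best [4]. Other nonlinear attacks on particular detectors are studied in [5], [6].

Etesami and Kiyavash [1] observed that a finite alphabet gives the colluders a new opportunity, because certain differences between copies identify the host sample. For the uniform law on $2w+1$ levels, they recover the whole host with probability $1-\delta$ from $\log(N/\delta)/\log(1+\frac1{2w})$ copies. Their error formula shows that their attack needs order $\log N$ copies to do so. They evaluate several of their attacks against focused detectors, and they close with advice on choosing the alphabet and its law.

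In this work, we determine how far such attacks can be improved when the goal is to defeat focused detection. All results concern i.i.d. entries whose law the colluders know.

- Three colluders suffice for every finite alphabet and every $N$. Three are necessary for every symmetric law (Theorem 3.1).
- The noise used by a small coalition may be large. For equally spaced alphabets and $K\ge4$, we find the worst-case noise up to constant factors in its logarithm, once it exceeds an absolute constant (Theorem 5.4).
- For large $K$, a law on at most $c\sqrt{K\log K}$ equally spaced levels is defeated with noise no stronger than the fingerprint. With $C\sqrt{K\log K}$ levels and a spread-out host, a focused detector succeeds at the Gaussian length $O(K^2\log M)$ (Corollary 5.5).

Exact recovery of the host also defeats joint detectors. We make no such claim for our attacks. Codes with secret row-dependent laws, such as that of Tardos [9], are also outside our model.

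The closest precedent that we know is due to Furon and Pérez-Freire [7]. For binary codes under the marking assumption, they find attacks that cancel the single-user mutual information over a range of biases. That model has neither additive noise nor quantization levels. Schaathun's minority extreme attack [6] is an earlier attempt to push a forgery away from the colluders' own fingerprints.

Our proofs borrow several ideas. The use of extreme differences comes from [1]. The special role of three samples is familiar from the theorems of Kotlarski [10] and of Kagan, Linnik and Rao [11]. The attack analysis uses Hyers' dyadic argument [12] and the logarithmic integral [14]. The code is a discrete version of Ingham's convolution construction [13], and its detector rests on integration by parts, as in the fingerprinting lemma of [15].

Section II gives the model. Sections III and IV contain the attacks, and Section V contains the matching construction. Section VI concludes, and the proofs are collected in the Appendix.

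Vectors and matrices are in bold, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. For a vector $\mathbf b$, we write $\bar b$ for the average of its entries.

## II. Problem Setup

User $j\in\{1,\dots,M\}$ receives
$$\mathbf q_j=\mathbf s+\mathbf f_j\in\mathbb R^N .$$
The entries $f_{i,j}$ are i.i.d. with law $p$ and are independent of the host $\mathbf s$. The law has finite support $\Xi$, mean zero and variance $\sigma^2>0$.

We say that $p$ *uses $l$ levels* if $\Xi$ lies in $l$ consecutive points of a translate of $\mathbb Z$. Thus amplitudes are measured in quantization steps. The symmetric fingerprints of [1] have this form after rescaling.

A fixed coalition of $K$ users knows $p$ and produces a forgery $\mathbf y$ by an arbitrary randomized function of its copies. Put $\mathbf z=\mathbf y-\mathbf s$.

**Definition 2.1.** An attack has *amplitude at most $A$* if $\mathbb E\|\mathbf z\|^2\le NA^2$ for every fixed host. It is *$t$-invisible* if, for every fixed host and every set of $t$ colluders, $\mathbf y$ is independent of the $t$-tuple of their fingerprints. *Invisible* means 1-invisible.

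A focused detector decides on user $j$ from $(\mathbf s,\mathbf y,\mathbf f_j)$, using the same rule for all users. Under an invisible attack, and given $(\mathbf s,\mathbf y)$, the fingerprints of any one colluder and of the $M-K$ innocent users are i.i.d. A colluder is therefore accused with exactly the same probability as an innocent user. Ranking the users by a score does not help either: with random tie-breaking, the top user is guilty with probability at most $K/(M-K+1)$.

Let $A_K(p)$ be the infimum of those $A$ for which $K$ users have an invisible attack of amplitude at most $A$ for every $N$. The designer's optimum is
$$A_K(l)=\sup\{A_K(p):\ p\text{ uses }l\text{ levels}\}.$$
We will compare $\log A_K(l)$ with
$$\Gamma(K,l)=\min\Big\{\frac{l}{\log K},\ \frac{l^2}{K}\Big\}.$$

Our attacks treat the rows independently, and the law of the error given the colluders' letters does not depend on the host. It is therefore enough to check invisibility in one row.

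## III. Attack Strategy

Let $W=\xi_{\max}-\xi_{\min}$ be the width of $\Xi$, and let $\mathbf b\in\Xi^K$ be the colluders' letters in a row. Call the row *revealing* if $\mathbf b$ contains both $\xi_{\min}$ and $\xi_{\max}$. The colluders recognize such a row because two copies differ by $W$. They then know the host sample and all of $\mathbf b$.

The attack of [1] outputs the host in a revealing row. We use that row instead to cancel the evidence left in the other rows.

**Example 1.** Let $p$ be uniform on $\{-1,0,1\}$ and $K=3$. Averaging gives $\mathbb E[z\mid b_1=x]=x/3$. Now subtract $3$ when $\mathbf b$ is a permutation of $(-1,1,1)$, and add $3$ when it is a permutation of $(-1,-1,1)$. Both patterns are revealing. The result has $\mathbb E[z\mid b_j=x]=0$ for all $j$ and $x$.

The same cancellation can be applied to the entire law of the error.

**Theorem 3.1.** *Let $p$ be a law on an arbitrary finite alphabet, as in Section II.*

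*(a) Three colluders have an invisible attack of amplitude at most $2W/\big(p(\xi_{\min})p(\xi_{\max})\big)$.*

*(b) Any $K\ge3$ colluders have a $(K-2)$-invisible attack whose amplitude depends only on $p$ and $K$.*

*(c) If $p$ is symmetric, two colluders have no invisible attack of finite amplitude.*

*Proof.* See the Appendix.

For the uniformly symmetric fingerprints of [1], part (a) gives amplitude at most $4w(2w+1)^2$, whatever the value of $N$.

## IV. Attack on Equally Spaced Alphabets

The designer can make the bound of Theorem 3.1(a) arbitrarily large by making the extreme letters rare. In this section we give an attack whose amplitude is bounded uniformly in $p$.

In each row, the coalition splits at random into groups of sizes $n$ and $m$. The first group estimates the host. The second group adds noise whose law depends on the differences between its own copies.

Call a function $R$ on $\Xi^m$ *invariant* if it depends only on the differences $b_j-b_1$. The second group can evaluate such a function without knowing the host. Define the *leak* of $R$ by
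$$(\Lambda R)(x)=\sum_{j=1}^m\big(\mathbb E[R\mid b_j=x]-\mathbb ER\big),\qquad x\in\Xi .$$
For $\delta:\Xi\to\mathbb R$ with $\sum_x\delta(x)=0$, let
$$\eta(\delta)=\max\Big\{\sum_x\delta(x)(\Lambda R)(x):\ R\text{ real and invariant},\ |R|\le1\Big\}.$$

**Lemma 4.1.** *Let $\mathbb G$ be $\mathbb R$ with Lebesgue measure or $\mathbb Z$ with counting measure. Suppose that $n$ users can compute $s+\beta$, where $\beta\in\mathbb G$ is a symmetric function of their letters. Let $\varphi_0$ be a positive probability density on $\mathbb G$, and put*
$$\varphi_{[x]}(z)=\mathbb E[\varphi_0(z-\beta)\mid b_1=x],\qquad \varphi(z)=\mathbb E\varphi_0(z-\beta).$$
*Assume that, for all $z$ and all $\delta$ with sum zero,*
$$\Big|n\sum_x\delta(x)\varphi_{[x]}(z)\Big|\le\tfrac14\varphi(z)\eta(\delta). \tag{1}$$
*Then $n+m$ users have an invisible attack. Its error in each row has the law of $\beta+\beta'+\zeta$, where the summands are independent, $\beta'$ is a copy of $\beta$, and $\zeta$ has density $\varphi_0$.*

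*Proof.* See the Appendix.

When $\beta$ is the average and $\varphi_0$ is wide, the main term in (1) is proportional to $\mu(\delta)=\sum_x x\delta(x)$. The next lemma controls this term and the higher moments.

**Lemma 4.2.** *Let $p$ use $l$ levels, let $m\ge3$, and let $\delta$ have sum zero. Write $\mu=\mu(\delta)$ and $\eta=\eta(\delta)$. Then:*

*(a) $\frac1{k!}\big|\sum_x x^k\delta(x)\big|\le C(|\mu|/l+\eta)(2l)^k$ for all $k\ge2$.*

*(b) If $m\ge4\pi l$, then $|\mu|\le C\eta\exp(4\pi^2l^2/m)$.*

*(c) In all cases, $|\mu|\le Cl\eta\exp(Cl/\log m)$.*

*Proof.* See the Appendix.

**Theorem 4.3.** *For all $K\ge4$ and $l\ge2$,*
$$A_K(l)\le C\exp\big(C\,\Gamma(K,l)\big).$$

*Proof.* See the Appendix.

## V. Fingerprints That Withstand the Attack

In this section we construct a lattice law that $K$ colluders can hardly distinguish from a continuous one. We take $p=\psi^2$, where $\psi$ has short support and a concentrated spectrum.

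For a finitely supported real function $\psi$ on $\mathbb Z$ with $\sum\psi^2=1$, put $\hat\psi(\theta)=\sum_x\psi(x)e^{i\theta x}$. Let $\Theta$ have density $|\hat\psi|^2/2\pi$ on $[-\pi,\pi]$.

**Lemma 5.1.** *For $K\ge2$ and $\gamma\ge1$, there is an even $\psi\ge0$ with $\sum\psi^2=1$ and support $\{-w,\dots,w\}$ such that*
$$2w+1\le C\big(\sqrt{K\gamma}+\gamma\log K\big),\qquad \sum_xx^2\psi(x)^2\le CK\gamma,$$
$$\mathbb E\Theta^2\le \frac{C}{K\gamma},\qquad \mathbb E\cosh(\gamma\Theta)\le e^{\gamma/K}.$$

*Proof.* See the Appendix.

For this $\psi$, define
$$\chi(x)=\frac1{2\pi}\int_{-\pi}^{\pi}i\theta\,\hat\psi(\theta)e^{i\theta x}\,d\theta\quad(x\in\mathbb Z),\qquad h(x)=-\frac{2\chi(x)}{\psi(x)}\quad(|x|\le w).$$
The function $h$ is real and odd, and it plays the part of the score $-p'/p$. By Parseval's identity,
$$\mathbb E_p h^2\le4\,\mathbb E\Theta^2\le I,\qquad I:=\frac{C}{K\gamma}. \tag{2}$$
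The next lemma says that integration by parts nearly holds on each set of letter vectors that have the same differences.

**Lemma 5.2.** *Let $1\le k\le K$ and $0<\omega\le1$. Put $P(\mathbf b)=\prod_{j\le k}p(b_j)$ and $H(\mathbf b)=\sum_{j\le k}h(b_j)$. Then*
$$\sum_{\mathcal O}\Big|\sum_{\mathbf b\in\mathcal O}P(\mathbf b)\big(H(\mathbf b)-i\omega\big)e^{i\omega\bar b}\Big|\le Ce^{-\gamma/2},$$
*where $\mathcal O$ ranges over the classes $\mathbf b+\mathbb Z\mathbf 1$ in $\mathbb Z^k$, and terms with $P(\mathbf b)=0$ are zero.*

*Proof.* See the Appendix.

Given $A\ge2$, set $\omega=1/A$ and $\gamma=2\log(C_1A)$. Here $C_1\ge1$ is an absolute constant that makes the bound of Lemma 5.2 at most $\omega/24$. Let
$$\tau=24KI/\omega,\qquad \tilde h=h\,\mathbb 1\{|h|\le\tau\}.$$
The detector accuses user $j$ when
$$T_j:=\sum_{i=1}^N\tilde h(f_{i,j})\sin\big(\omega(y_i-s_i)\big)\ \ge\ \frac{N\omega}{4K}. \tag{3}$$

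**Theorem 5.3.** *Let $K\ge2$ and $A\ge2$. The symmetric law $p=\psi^2$ has $\sigma^2\le CK\log A$ and uses*
$$l\le C\big(\sqrt{K\log A}+\log K\log A\big)$$
*levels. Suppose that the host samples are i.i.d. with a density $\rho$ satisfying*
$$\int|\rho(s+1)-\rho(s)|\,ds\le\frac{c}{A+l}. \tag{4}$$
*Let $M\ge K$, $0<\epsilon<1/2$ and $N\ge CKA^2\log(M/\epsilon)/\log A$. Then the detector (3) has the following properties.*

*(a) A fingerprint independent of $(\mathbf s,\mathbf y)$ is accused with probability at most $\epsilon/M$.*

*(b) For every attack by a nonempty coalition of at most $K$ users,*
$$\Pr\big(\|\mathbf y-\mathbf s\|^2\le NA^2\text{ and no colluder is accused}\big)\le\epsilon .$$

*Proof.* See the Appendix.

The attack in (b) may use all rows jointly. Condition (4) holds for Gaussian or uniform hosts with standard deviation at least $C(A+l)$. Some spread is necessary, since otherwise the colluders could ignore their copies and output the mean of the host.

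**Theorem 5.4.** *There is an absolute constant $\Gamma_0$ such that, if $K\ge4$ and $\Gamma(K,l)\ge\Gamma_0$, then*
$$c\,\Gamma(K,l)\le\log A_K(l)\le C\,\Gamma(K,l).$$
*For $K\ge4$ and $A$ above an absolute constant, the least $l$ with $A_K(l)>A$ is*
$$\Theta\big(\sqrt{K\log A}+\log K\log A\big).$$

*Proof.* See the Appendix.

### A. Noise Comparable to the Fingerprint

The normalization of [1] fixes the fingerprint energy, so it is natural to compare the amplitude with $\sigma$.

**Corollary 5.5.** *(a) For all sufficiently large $K$, every law that uses at most $c\sqrt{K\log K}$ levels admits an invisible attack by $K$ users of amplitude at most $\sigma$.*

*(b) Let $D\ge1$, and let $K$ be sufficiently large in terms of $D$. There is $A\le K$ for which the law of Theorem 5.3 uses at most $C\sqrt{K\log K}$ levels and satisfies $D\sigma^2\le A^2$. Under (4), both conclusions of that theorem hold whenever $N\ge CDK^2\log(M/\epsilon)$.*

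*Proof.* See the Appendix.

## VI. Conclusion

Against focused detection of i.i.d. finite alphabet fingerprints with a known law, the number of colluders needed does not grow with the signal length. For equally spaced alphabets and $K\ge4$, the designer's protection is governed by $\min\{l/\log K,\ l^2/K\}$. Neither side can improve this exponent by more than a constant factor once it is large. We have not determined the constants, the worst-case noise for exactly three colluders, or the worst-case noise for unequally spaced alphabets.

## VII. Appendix

### Proof of Theorem 3.1

Let $\varphi(z)=e^{-|z|/\lambda}/2\lambda$ and $\nu(z)=\mathbb E\varphi(z-\bar b)$. We construct an error density
$$\kappa(z\mid\mathbf b)=\varphi(z-\bar b)-R_z(\mathbf b),$$
where $R_z$ vanishes on rows that are not revealing. The colluders can realize any such density. In a revealing row they know $s$ and $\mathbf b$. In any other row they add Laplace noise to their average.

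*(a)* Put $\alpha=p(\xi_{\min})p(\xi_{\max})\le1/4$ and $\lambda=W/\alpha$. Define
$$r_z(x)=\mathbb E[\varphi(z-\bar b)\mid b_1=x]-\nu(z),$$
$$R_z(\mathbf b)=\frac1{2\alpha}\sum_{(i,j,k)}r_z(b_i)\,\mathbb 1\{b_j=\xi_{\min},\ b_k=\xi_{\max}\},$$
where the sum is over the six permutations of $(1,2,3)$.

Since $\mathbb Er_z(b_1)=0$, only the two terms with $i=1$ contribute to $\mathbb E[R_z\mid b_1=x]$. They sum to $r_z(x)$. By symmetry, $\mathbb E[\kappa(z\mid\mathbf b)\mid b_j=x]=\nu(z)$ for all $j$ and $x$.

Next, $\int r_z(x)\,dz=0$, so $\kappa$ integrates to one. Changing one letter moves $\bar b$ by at most $W/3$, and changing all letters moves it by at most $W$. Hence, for all $x$ and $\mathbf b$,
$$|r_z(x)|\le(e^{\alpha/3}-1)\nu(z)\le(e^{\alpha/3}-1)e^{\alpha}\varphi(z-\bar b)\le\tfrac\alpha2\,\varphi(z-\bar b).$$
At most two terms of $R_z(\mathbf b)$ are nonzero, so $\kappa\ge0$. The error has density $\nu$, whose second moment is $\sigma^2/3+2\lambda^2\le4\lambda^2$.

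*(b)* In $L^2(p^K)$, let $\mathcal V$ be the span of the functions of at most $K-2$ coordinates, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Let $\mathcal R$ be the space of functions supported on revealing rows.

We claim that $\Pi\mathcal R=\mathcal V$. Otherwise some nonzero $G\in\mathcal V$ is orthogonal to $\mathcal R$. Write its Hoeffding decomposition $G=\sum_{|S|\le K-2}G_S$. Here $G_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Choose a maximal $S$ with $G_S\ne0$, and distinct $j,k\notin S$. Then
$$\mathbb E\big[G\,G_S\,\mathbb 1\{b_j=\xi_{\min},b_k=\xi_{\max}\}\big]=\alpha\,\mathbb EG_S^2>0,$$
because a component $G_T$ contributes only if $T\supseteq S$. This contradicts orthogonality.

There is therefore a linear map $U:\mathcal V\to\mathcal R$ with $\Pi U$ equal to the identity. Put $g_z(\mathbf b)=\varphi(z-\bar b)-\nu(z)$ and $R_z=U\Pi g_z$. Then $\Pi\kappa(z\mid\cdot)=\nu(z)$, which is $(K-2)$-invisibility. Linearity gives $\int R_z\,dz=0$. Finally,
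$$\|g_z\|_\infty\le(e^{W/\lambda}-1)\min_{\mathbf b}\varphi(z-\bar b),$$
so $\kappa\ge0$ once $\lambda$ is large in terms of $p$ and $K$.

*(c)* Suppose that an invisible attack has amplitude at most $A<\infty$. Draw the host uniformly from $[0,T]^N$. Let $\bar{\mathbf f}$ and $\bar{\mathbf q}$ be the averages of the two fingerprints and of the two copies, and let $\mathbf Q=(\mathbf q_1,\mathbf q_2)$. Invisibility gives
$$0=\mathbb E\langle\bar{\mathbf f},\mathbf z\rangle=\frac{N\sigma^2}2+\mathbb E\big\langle\mathbb E[\bar{\mathbf f}\mid\mathbf Q],\ \mathbf y-\bar{\mathbf q}\big\rangle .$$
If $s_i\in[W,T-W]$, the posterior law of the letters in row $i$ is $p^2$ conditioned on their difference. The map $(b_1,b_2)\mapsto(-b_2,-b_1)$ preserves this law and changes the sign of $\bar b$. So $\mathbb E[\bar f_i\mid\mathbf Q]=0$ in that case.

By the Cauchy–Schwarz inequality, the last expectation in the display has absolute value at most $NW\sqrt{2W/T}\,(A+W)$. Letting $T\to\infty$ gives a contradiction. ∎

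### Proof of Lemma 4.1

The leaks of real invariant functions with $|R|\le1$ form a compact convex subset of $\{r:\mathbb E_pr=0\}$. Every linear functional on this space is represented by some $\delta$ with sum zero, and $\eta$ is the support function of the subset.

Put $r_z(x)=n(\varphi_{[x]}(z)-\varphi(z))$. By (1) and the separating hyperplane theorem, there is an invariant $R_z$ with
$$\Lambda R_z=r_z,\qquad|R_z|\le\varphi(z)/4 .$$
Taking the solution of least Euclidean norm makes the choice measurable in $z$.

Subtract its mean from $R_z$, so that $\mathbb ER_z=0$ and $|R_z|\le\varphi(z)/2$. The function $R^*=\int R_z\,dz$ has mean zero and satisfies $|R^*|\le1/2$. Its leak is $\int r_z\,dz=0$. After replacing $R_z$ by $R_z-\varphi(z)R^*$, we have
$$\Lambda R_z=r_z,\qquad\mathbb ER_z=0,\qquad\int R_z\,dz=0,\qquad|R_z|\le\varphi(z).$$

Assign the $n+m$ roles by a uniformly random permutation. The second group, with letters $\mathbf b'$, draws noise from the probability density $t\mapsto\varphi(t)-R_t(\mathbf b')$ and adds it to $s+\beta$. Given the roles and all letters, the error has density
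$$\varphi(z-\beta)-R_{z-\beta}(\mathbf b').$$
Its unconditional density is $\nu(z)=\mathbb E\varphi(z-\beta)$, which is the density of $\beta+\beta'+\zeta$.

Now condition on a given user having letter $x$. If that user has a role in the first group, the error density is
$$\mathbb E\varphi_{[x]}(z-\beta')=\nu(z)+\tfrac1n\,\mathbb Er_{z-\beta'}(x).$$
The densities for the $m$ roles in the second group sum to $m\nu(z)-\mathbb Er_{z-\beta'}(x)$. The average over all $n+m$ roles is $\nu(z)$, which does not depend on $x$. ∎

### Proof of Lemma 4.2

Since $p$ has mean zero, $|x|\le l$ on $\Xi$. Define
$$\hat p(\theta)=\sum_xp(x)e^{i\theta x},\qquad\hat\delta(\theta)=\sum_x\delta(x)e^{i\theta x},\qquad u=\hat\delta/\hat p,$$
and put $L(\theta)=-\log|\hat p(\theta)|\in[0,\infty]$ for real $\theta$.

Let $r\le m$ and $\theta_1+\dots+\theta_r\in2\pi\mathbb Z$. Then $R=\exp(i\sum_j\theta_jb_j)$ is invariant, because two letter vectors with the same differences differ by an integer multiple of $\mathbf 1$. If no $\hat p(\theta_j)$ vanishes, then
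$$\sum_x\delta(x)(\Lambda R)(x)=\prod_j\hat p(\theta_j)\cdot\sum_ju(\theta_j).$$
Multiplying $R$ by a phase and taking its real part, we obtain
$$\Big|\sum_ju(\theta_j)\Big|\le\frac{\eta\,\|R\|_\infty}{\prod_j|\hat p(\theta_j)|}. \tag{5}$$
This holds for complex $\theta_j$ as well. For real $\theta_j$, the right side is $\eta\exp\sum_jL(\theta_j)$.

*(a)* On the disc $|\theta|\le1/l$ we have $|\hat p-1|\le e-2<3/4$, so $u$ is analytic there. Write $u=\sum_ku_k\theta^k$, with $u_0=0$ and $u_1=i\mu$.

For $|\theta|\le1/(2l)$, apply (5) to $(\theta,\theta,-2\theta)$. Here $\|R\|_\infty\le e$, so $|2u(\theta)+u(-2\theta)|\le C\eta$. Cauchy's estimate gives
$$|2+(-2)^k|\,|u_k|\le C\eta(2l)^k.$$
For $k\ge2$ we have $|2+(-2)^k|\ge2^{k-1}$, and so $|u_k|\le C\eta l^k$. Therefore
$$|u(\theta)-i\mu\theta|\le C\eta\,l^2|\theta|^2\qquad\text{for }|\theta|\le\frac1{2l}. \tag{6}$$
Thus $|\hat\delta|=|u\hat p|\le C(|\mu|/l+\eta)$ on this disc. A second use of Cauchy's estimate proves (a).

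*(b)* Let $\theta=2\pi/m\le1/(2l)$. Then $|\hat p(\theta)|\ge1-l^2\theta^2/2\ge e^{-l^2\theta^2}$. Applying (5) to $m$ copies of $\theta$ and using (6), we get
$$2\pi|\mu|\le\eta\,e^{4\pi^2l^2/m}+C\eta\,l^2/m.$$
This proves (b).

*(c)* We first bound $L$ on average. The function $F(\zeta)=\sum_xp(x)e^{i\zeta(x-\xi_{\min})}$ is bounded and analytic in the upper half-plane, and $F(it)\ge e^{-tl}$ for $t>0$. The Poisson–Jensen inequality for such functions [14] states that
$$\log|F(it)|\le\frac1\pi\int_{\mathbb R}\frac{t\log|F(\theta)|}{\theta^2+t^2}\,d\theta .$$
Divide by $t$ and let $t\downarrow0$. Since $L$ is even, $\int_0^\infty L(\theta)\theta^{-2}d\theta\le\pi l/2$. Hence $L^*(\theta)=\sum_{j\ge0}L(2^{-j}\theta)$ satisfies
$$\int_0^\infty L^*(\theta)\,\theta^{-2}\,d\theta\le\pi l. \tag{7}$$

Next we extend (6) to larger frequencies. Let $a=\operatorname{Im}u$ on the real line, which is an odd function. Fix $\theta>0$ with $L^*(\theta)<\infty$, and put $t_j=2^{-j}\theta$. Applying (5) to $(t_{j+1},t_{j+1},-t_j)$ gives
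$$\Big|\frac{a(t_j)}{t_j}-\frac{a(t_{j+1})}{t_{j+1}}\Big|\le\frac{\eta\,e^{2L^*(\theta)}}{t_j}.$$
Sum over those $j$ with $t_j>1/(2l)$, for which $\sum1/t_j\le4l$. Then use (6) at the first $t_j\le1/(2l)$. This yields
$$|a(\theta)-\mu\theta|\le Cl\eta\,\theta\,e^{2L^*(\theta)}. \tag{8}$$

Now let $r\in\{2,4,8,\dots\}$ with $r\le m$. Take $\theta\in\mathcal J_r=[\pi/r,3\pi/r]$, and put $\theta'=4\pi/r-\theta\in\mathcal J_r$. Then $r/2$ copies of $\theta$ and $r/2$ copies of $\theta'$ sum to $2\pi$. By (5) and (8),
$$|\mu|\le Cl\eta\exp\big(r(L^*(\theta)+L^*(\theta'))\big) \tag{9}$$
whenever the exponent is finite.

The average of this exponent over $\theta\in\mathcal J_r$ is
$$\frac{r^2}{\pi}\int_{\mathcal J_r}L^*(\theta)\,d\theta\le9\pi\int_{\mathcal J_r}L^*(\theta)\,\theta^{-2}\,d\theta .$$
No point lies in more than two of the intervals $\mathcal J_r$. By (7), the averages therefore sum to at most $18\pi^2l$. There are $\lfloor\log_2m\rfloor$ values of $r$, so for some $r$ and $\theta$ the exponent in (9) is at most $18\pi^2l/\lfloor\log_2m\rfloor$. ∎

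### Proof of Theorem 4.3

Take $n=\lfloor K/4\rfloor$ and $m=K-n$. Then $n\ge K/7$ and $m\ge3K/4\ge3$. We first show that $B=Ce^{C\Gamma(K,l)}$ can be chosen so that
$$|\mu(\delta)|\le B\eta(\delta)\ \text{ for all }\delta,\qquad l/\sqrt n\le B. \tag{10}$$
If $m\le16l^2$, then $l\le e^{Cl/\log m}$. By Lemma 4.2(c), both inequalities then hold with $Ce^{Cl/\log m}$ in place of $B$. If $m\ge4\pi l$, both hold with $Ce^{Cl^2/m}$, by Lemma 4.2(b).

When both conditions hold, use the smaller bound. When $m>16l^2$, the second bound is a constant. When $m<4\pi l$, the first suffices, because $l/\log m\le4\pi l^2/m$. Since $\Gamma(m,l)\le C\Gamma(K,l)$, this proves (10).

*The noise density.* Let $g$ be the probability density proportional to $\big((z-\sin z)/z^3\big)^2$. It is entire, and on the real line it is bounded above and below by constant multiples of $(1+|z|)^{-4}$. In particular it has finite variance. For complex $\zeta$,
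$$|g(\zeta)|\le Ce^{2|\operatorname{Im}\zeta|}(1+|\zeta|)^{-4}.$$
Hence $|g(z+\zeta)|\le Ce^{6|\zeta|}g(z)$ for real $z$. Cauchy's estimate on a circle of radius $k$ gives $|g^{(k)}(z)|\le C_0^kg(z)$ for all $k\ge1$, with $C_0$ absolute.

Let $\varphi_0(z)=g(z/\lambda)/\lambda$, where $\lambda=C_2B$ and $C_2$ is a large absolute constant. Let $\beta$ be the average of the first group's letters. Then $\varphi_{[x]}(z)=\varphi_1(z-x/n)$, where $\varphi_1$ is a mixture of translates of $\varphi_0$. Consequently
$$|\varphi_1^{(k)}|\le(C_0/\lambda)^k\varphi_1.$$
Put $t=2C_0l/(n\lambda)$. For large $C_2$ we have $t\le1/2$, and the case $k=1$ then gives $\varphi_1\le2\varphi$.

*Verification of (1).* Expand $\varphi_1(z-x/n)$ in powers of $x$. The constant term contributes nothing because $\sum\delta=0$. Lemma 4.2(a) and (10) give
$$\Big|n\sum_x\delta(x)\varphi_{[x]}(z)\Big|\le\varphi_1(z)\,\eta\Big(\frac{C_0B}{\lambda}+Cn\Big(\frac Bl+1\Big)\sum_{k\ge2}t^k\Big)\le C\varphi(z)\,\eta\Big(\frac B\lambda+\frac{l^2}{n\lambda^2}\Big).$$
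For large $C_2$ this is at most $\varphi(z)\eta/4$. Lemma 4.1 now gives an invisible attack of amplitude at most $2l/\sqrt n+C\lambda\le CB$. ∎

### Proof of Lemma 5.1

Let $K'=C_3K$, where the absolute constant $C_3\ge1$ is fixed at the end. Until then, no constant depends on $C_3$. Put $R=\min\{K',\gamma\}$. Let $v$ be the least odd integer with $v\ge\sqrt{K'\gamma}$, and let $J$ be the least integer with $3^J\ge\pi R$. For $1\le j\le J$, set
$$n_j=3^{j+1},\qquad k_j=\lceil5\gamma3^{-j}\rceil .$$
Since $3^J<3\pi R\le3\pi\gamma$, we have $k_j\le15\gamma3^{-j}$.

For odd $n$, the uniform law on $n$ consecutive integers centered at zero has Fourier transform
$$D_n(\theta)=\frac{\sin(n\theta/2)}{n\sin(\theta/2)},\qquad|D_n(\theta)|\le\min\Big\{1,\frac{\pi}{n|\theta|}\Big\}\quad(|\theta|\le\pi).$$
Let $\psi_0$ be the probability mass function with transform $D_v^2\prod_jD_{n_j}^{k_j}$. Put $Z=\sum\psi_0^2$ and $\psi=\psi_0/\sqrt Z$.

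The support is a symmetric interval of at most $2v+45\gamma J$ integers. The variance $V$ of $\psi_0$ satisfies
$$V\le2v^2+\sum_jk_jn_j^2\le C(v^2+\gamma R)\le Cv^2.$$
Since $\hat\psi_0(\theta)\ge1-V\theta^2/2$, Parseval's identity gives $Z\ge c/v$. Also $\max\psi_0\le1/v$. Hence $\sum x^2\psi^2\le V/(vZ)\le Cv^2$.

The density $d$ of $\Theta$ is at most $Cv\min\{1,(v\theta)^{-4}\}$, so $\mathbb E\Theta^2\le C/v^2$. If $\pi3^{-j}\le|\theta|\le\pi3^{1-j}$, then
$$|D_{n_j}(\theta)|^{2k_j}\le9^{-5\gamma3^{-j}}\le e^{-\gamma|\theta|},$$
because $5\log9>3\pi$. These ranges cover $1/R\le|\theta|\le\pi$. So on all of $[-\pi,\pi]$,
$$d(\theta)\,e^{\gamma|\theta|}\le Cv\,e^{\gamma/R}\min\{1,(v\theta)^{-4}\}.$$

Put $t=\gamma/K'$. Then $\gamma/R\le1+t$ and $\gamma^2/v^2\le t$. Using $\cosh x\le1+x^2e^{|x|}$, we obtain
$$\mathbb E\cosh(\gamma\Theta)\le1+Cte^t\le e^{(C+1)t}.$$
Choosing $C_3=C+1$ gives all four assertions. ∎

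### Proof of Lemma 5.2

Let $S=\theta_1+\dots+\theta_k$. On $\mathbb Z^k$, define
$$\Psi(\mathbf b)=\prod_j\psi(b_j)=(2\pi)^{-k}\int_{[-\pi,\pi]^k}\prod_j\hat\psi(\theta_j)\,e^{i\langle\boldsymbol\theta,\mathbf b\rangle}\,d\boldsymbol\theta .$$
Let $Y$ be the same integral with the extra factor $i(2S+\omega)$. The definition of $h$ gives $P\,(H-i\omega)=-\Psi Y$. Let $\Psi_0$ and $Y_0$ be the two integrals restricted to $|S|\le2$.

*The restriction costs little.* Regard $S$ as a sum of $k$ independent copies of $\Theta$. Since $\Theta$ is symmetric, Lemma 5.1 gives $\Pr(|S|>t)\le2e^{\gamma(1-t)}$. Hence
$$\mathbb E\big[(1+S^2)\mathbb 1\{|S|>2\}\big]\le Ce^{-\gamma},\qquad\mathbb ES^2\le C .$$
By Parseval's identity and the Cauchy–Schwarz inequality,
$$\|\Psi Y-\Psi_0Y_0\|_1\le\|\Psi-\Psi_0\|_2\|Y\|_2+\|\Psi_0\|_2\|Y-Y_0\|_2\le Ce^{-\gamma/2}.$$

*The restricted sums vanish.* Fix $\mathbf b$, and use the integral to define $F(t)=\Psi_0(\mathbf b+t\mathbf 1)$ for real $t$. This is the Fourier transform of a bounded function supported on $[-2,2]$. Moreover, $Y_0(\mathbf b+t\mathbf 1)=2F'(t)+i\omega F(t)$.

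Both $e^{i\omega t}F$ and $2F'+i\omega F$ lie in $L^2(\mathbb R)$ and have spectrum in $[-\pi,\pi]$. By the sampling theorem, the sum of their product over $\mathbb Z$ equals its integral. Therefore
$$\sum_{t\in\mathbb Z}e^{i\omega t}(\Psi_0Y_0)(\mathbf b+t\mathbf 1)=\int_{\mathbb R}\big(e^{i\omega t}F(t)^2\big)'\,dt=0 .$$
The two steps together prove the lemma. ∎

### Proof of Theorem 5.3

We have $2\log A\le\gamma\le C\log A$, so the bounds on $l$ and $\sigma$ follow from Lemma 5.1. Put $V=K^2I$. By (2) and Lemma 5.1,
$$KI\le C,\qquad\sigma^2I\le C,\qquad\omega^2\le CV,\qquad V/\omega^2\le CKA^2/\log A .$$
It suffices to bound both error probabilities by $\exp(-cN\omega^2/V)$.

*(a)* The function $\tilde h$ is odd and $p$ is symmetric. Given $(\mathbf s,\mathbf y)$, the summands in (3) are therefore independent with mean zero. They have variance at most $I$ and absolute value at most $\tau$. Bernstein's inequality bounds the probability of accusation by
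$$\exp\Big(-\frac{(N\omega/4K)^2}{2NI+\frac23\tau N\omega/(4K)}\Big)=\exp\Big(-\frac{N\omega^2}{96V}\Big).$$

*(b)* Let the coalition have $k\le K$ members. In one row, write $\mathbf x=s\mathbf 1+\mathbf b$ for their observations. Put
$$\tilde H(\mathbf b)=\sum_j\tilde h(b_j),\qquad\Phi=\tilde H-i\omega,\qquad G(\mathbf x)=\mathbb E[\Phi(\mathbf b)e^{-i\omega s}\mid\mathbf x].$$
We first prove that
$$\mathbb E|G(\mathbf x)|\le\omega/8. \tag{11}$$

In each class $\mathcal O$, choose a representative $\mathbf b^\circ$ whose average has absolute value at most $1/2$. Writing $\mathbf x=u\mathbf 1+\mathbf b^\circ$, we get
$$\mathbb E|G|=\sum_{\mathcal O}\int\Big|\sum_{t\in\mathbb Z}\rho(u-t)\,(P\Phi)(\mathbf b^\circ+t\mathbf 1)\,e^{i\omega t}\Big|\,du .$$
For $\mathbf b=\mathbf b^\circ+t\mathbf 1$ in the support, $|t|\le|\bar b|+1/2\le l$. By (4), replacing $\rho(u-t)$ with $\rho(u)$ changes this expression by at most
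$$\frac c{A+l}\,\mathbb E\big[|\Phi|(|\bar b|+\tfrac12)\big]\le\frac c{A+l}\Big(\sqrt{kI}\Big(\frac\sigma{\sqrt k}+\frac12\Big)+\omega l\Big)\le\frac{\omega}{24},$$
provided the constant in (4) is small enough.

Next, replacing $\tilde H$ with $H$ costs at most $\mathbb E|H-\tilde H|\le KI/\tau=\omega/24$. What remains is the sum in Lemma 5.2, which is at most $\omega/24$. This proves (11).

For row $r$, put $U_r=\operatorname{Im}\big(\Phi(\mathbf b_r)e^{i\omega z_r}\big)$. Then
$$\sum_{j\text{ guilty}}T_j=\sum_rU_r+\omega\sum_r\cos(\omega z_r).$$
If $\|\mathbf z\|^2\le NA^2$, then $\sum_r\cos(\omega z_r)\ge N/2$. If in addition no colluder is accused, then $\sum_rU_r\le-N\omega/4$. We bound the probability of this last event.

We have $|\Phi|\le K\tau+\omega\le CV/\omega$ and $\mathbb E|\Phi|^2\le CV$. Choose $t=c\omega/V$ so that $t|\Phi|\le1$ and $t\,\mathbb E|\Phi|^2\le\omega/16$.

Let $\mathbf Q$ denote all the colluders' copies. Given $\mathbf Q$, the pairs $(s_r,\mathbf b_r)$ are independent of each other and of $\mathbf y$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
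$$\mathbb E[e^{-tU_r}\mid\mathbf Q,\mathbf y]\le1+t|G(\mathbf x_r)|+t^2\,\mathbb E\big[|\Phi(\mathbf b_r)|^2\mid\mathbf x_r\big].$$
The right side depends only on $\mathbf x_r$, and these observations are i.i.d. Multiplying over $r$ and using (11), we obtain
$$\mathbb E\,e^{-t\sum_rU_r}\le e^{3Nt\omega/16}.$$
Markov's inequality now gives
$$\Pr\Big(\sum_rU_r\le-N\omega/4\Big)\le e^{-Nt\omega/16}=e^{-cN\omega^2/V}.\qquad∎$$

### Proof of Theorem 5.4

The upper bound is Theorem 4.3. For the lower bound, put $A=2e^{c\Gamma}$ with $\Gamma=\Gamma(K,l)$. Choose $\Gamma_0$ so that $\log A\le2c\Gamma$. The law $p$ of Theorem 5.3 then uses at most $C(\sqrt{2c}+2c)\,l$ levels, which is at most $l$ for small $c$.

Take $\epsilon=1/4$, $M=K+1$, a host satisfying (4), and a sufficiently large $N$. Suppose that an invisible attack has amplitude at most $A/2$. By Markov's inequality, $\|\mathbf z\|^2\le NA^2$ with probability at least $3/4$. By Theorem 5.3(b), some colluder is then accused with probability at least $1/2$.

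By invisibility and Theorem 5.3(a), the same probability is at most $K\epsilon/M<1/4$. This contradiction gives $A_K(p)\ge e^{c\Gamma}$.

For the last assertion, note that $\Gamma(K,l)\ge x$ if and only if $l\ge\max\{\sqrt{Kx},\ x\log K\}$. Apply the lower bound with $x=C\log A$, and Theorem 4.3 with $x=c\log A$. ∎

### Proof of Corollary 5.5

*(a)* We may take $l=\lfloor c\sqrt{K\log K}\rfloor$, so that $\sqrt K\le l\le K/24$ for large $K$. For small $c$ and large $K$, the attack of Theorem 4.3 has amplitude at most $CK^{Cc^2}\le K^{1/10}$. This settles the case $\sigma\ge K^{1/10}$.

Suppose that $\sigma<K^{1/10}$. We apply Lemma 4.1 on $\mathbb Z$ with $n=\lfloor K/2\rfloor$ and $m=K-n$. Any copy determines the coset $s+\mathbb Z$. A group can therefore round its average to this coset, with error $\beta=\lfloor\bar b+1/2\rfloor$.

Consider a group of between $K/3$ and $K$ users, and condition on one of its letters. If $\beta\ne0$, the other letters have a sum of absolute value at least $K/6-l\ge K/8$.

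For independent centered summands bounded by $l$, with total variance at most $V$, Bennett's inequality gives $\Pr(|\text{sum}|\ge t)\le2(eV/lt)^{t/l}$. The conditional probability that $\beta\ne0$ is thus at most
$$2\,(8e\sigma^2/l)^{K/8l}\le\varepsilon:=\sigma^2K^{-10}.$$
The inequality holds for large $K$ because the base is at most $\min\{\sigma^2,1/2\}$ and the exponent is at least $K^{1/3}$.

Given $\delta$, let $f=\operatorname{sign}\delta$, extended by zero outside $\Xi$. The function
$$R=f\big(b_1-\beta(b_2,\dots,b_m)\big)$$
is invariant and satisfies $|R|\le1$. It differs from $f(b_1)$ only when the rounding error is nonzero. Hence $\Lambda R$ is within $4m\varepsilon\le1/2$ of $f-\mathbb Ef$ at every letter. It follows that $\|\delta\|_1\le2\eta(\delta)$.

Put $\alpha=16K\varepsilon\le1/2$, and let $\varphi_0(z)$ be proportional to $\alpha^{\lceil|z|/l\rceil}$ on $\mathbb Z$. The first group's error satisfies $|\beta|\le l$. Therefore $|\varphi_{[x]}-\varphi_0|\le\varepsilon\varphi_0/\alpha$ and $\varphi\ge\varphi_0/2$. This gives
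$$\Big|n\sum_x\delta(x)\varphi_{[x]}\Big|\le\frac{2n\varepsilon}{\alpha}\,\eta\,\varphi_0\le\frac{\eta\,\varphi}4,$$
which is (1). The resulting attack has squared amplitude at most $C(l^2\varepsilon+l^3\alpha)\le\sigma^2$ for large $K$.

*(b)* Let $C_4\ge1$ be the constant in the bound $\sigma^2\le C_4K\log A$ of Theorem 5.3. Take $A^2=C_4DK\log K$. For large $K$ we have $\sqrt K\le A\le K$. It follows that
$$D\sigma^2\le A^2,\qquad l\le C\sqrt{K\log K},\qquad KA^2/\log A\le CDK^2.\qquad∎$$

## References

[1] J. Etesami and N. Kiyavash, "On the vulnerability of digital fingerprinting systems to finite alphabet collusion attacks," arXiv:1604.08071, 2016.

[2] J. Kilian, F. T. Leighton, L. R. Matheson, T. G. Shamoon, R. E. Tarjan, and F. Zane, "Resistance of digital watermarks to collusive attacks," Princeton University, Tech. Rep. TR-585-98, 1998.

[3] F. Ergun, J. Kilian, and R. Kumar, "A note on the limits of collusion-resistant watermarks," in *Proc. EUROCRYPT*, 1999.

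[4] N. Kiyavash and P. Moulin, "A framework for optimizing nonlinear collusion attacks on fingerprinting systems," in *Proc. Conf. Information Sciences and Systems*, 2006.

[5] H. V. Zhao, M. Wu, Z. J. Wang, and K. J. R. Liu, "Forensic analysis of nonlinear collusion attacks for multimedia fingerprinting," *IEEE Trans. Image Processing*, vol. 14, no. 5, pp. 646–661, 2005.

[6] H. G. Schaathun, "Novel attacks on spread-spectrum fingerprinting," *EURASIP J. Information Security*, article 803217, 2008.

[7] T. Furon and L. Pérez-Freire, "Worst case attacks against binary probabilistic traitor tracing codes," arXiv:0903.3480, 2009.

[8] P. Moulin, "Universal fingerprinting: Capacity and random-coding exponents," arXiv:0801.3837, 2008.

[9] G. Tardos, "Optimal probabilistic fingerprint codes," in *Proc. STOC*, 2003.

[10] I. Kotlarski, "On characterizing the gamma and the normal distribution," *Pacific J. Math.*, vol. 20, 1967.

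[11] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, "On a characterization of the normal law based on a property of the sample average," *Sankhyā A*, vol. 27, 1965.

[12] D. H. Hyers, "On the stability of the linear functional equation," *Proc. Nat. Acad. Sci. USA*, vol. 27, 1941.

[13] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.

[14] P. Koosis, *The Logarithmic Integral I*. Cambridge University Press, 1988.

[15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. FOCS*, 2015.
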